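# The Persistence of Admissibility under the Simplex Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitran and Magnanti reported that, in experiments with positive objectives, the simplex method never left the set of admissible (Pareto-optimal) points after entering it, although it does so in a small example. They asked for an explanation. We prove that Dantzig's rule, applied to $\max\{c\cdot x: Ax\le b,\ x\ge0\}$, has this property

(i) from every nondegenerate admissible vertex, for all $b$ and all $c>0$, when every entry of $A$ is zero or at least one, and

(ii) from all admissible vertices at once, with probability exponentially close to one, when $b$ and $c$ are vectors of ones, the entries of the $m\times n$ matrix $A$ are independent normal variables with fixed mean $\mu\ge1$ and any fixed variance $\sigma^2$, and $m\le n\le e^{\gamma m}$ for a constant $\gamma>0$.

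In (ii), almost half of the coefficients may be negative. With probability tending to one, the run from the origin becomes admissible when $(2+o(1))(\sigma/\mu)^2\log n$ rows are binding, and at least a constant multiple of $m$ pivots follow. We also treat other symmetric distributions, for bounded $n/m\ge1$ and suitably scaled constraints. Finally, property (i) essentially characterizes Dantzig's rule among rules that see only the values of the reduced costs.

## 1. INTRODUCTION

When an objective increases in every variable, each optimal solution is admissible: no other feasible point is at least as large in every component. An algorithm that stays among admissible points can be interrupted without returning a dominated plan. Multiobjective simplex methods stay there by testing their pivots. The ordinary simplex method makes no such test.

Bitran and Magnanti [1] end their study of admissible points with a puzzle about this method. They give a problem in two variables on which it moves from an admissible vertex to a dominated one. Yet in their experiments on larger problems this never happened. What keeps the method in the admissible set? Does the pivot rule matter? Why should large problems behave better than small ones? To our knowledge, these questions have remained open.

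We answer them for two classes of problems. Section 2 reduces the matter to the pivots at which a slack variable enters the basis. Section 3 treats nonnegative matrices whose nonzero entries are at least one, and so all nonnegative integer matrices. There Dantzig's rule preserves admissibility (Theorem 3.1), while the steepest edge and greatest improvement rules do not. Section 4 contains the main result, for normal coefficients of both signs. For large problems with unit right-hand side and objective, and with at least as many variables as constraints, it is enough that the *mean* coefficient be at least one (Theorem 4.1 and Corollary 4.1). That section also locates the first admissible iterate and considers other distributions. Section 5 discusses what remains open.

Pivoting among efficient bases goes back to Evans and Steuer [2] and Yu and Zeleny [3]. Random problems with constant right-hand side and objective were used in the experiments of Kuhn and Quandt [4]. Polynomial probabilistic bounds for the simplex method, from Borgwardt [5] and Spielman and Teng [6] to Bach and Huiberts [7], concern parametric rules, whose paths have a simple geometric description. Dantzig's rule is harder to follow: its path can be exponentially long [8], and deciding whether a given variable ever enters is PSPACE-complete [9]. We prove persistence without following the path, by excluding an exit at every feasible basis. The closest precedent we know is Blair's [10] use of dominated columns, which Dantzig's rule never selects.

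Our probabilistic tools are Gordon's comparison inequality [11], [12], Maurey's sampling argument [13], and Wendel's theorem [14]. The function $F$ of Section 4 comes from Gardner's perceptron capacity formula [15], which Stojnic [16] treated by Gordon's inequality. Sign symmetry was applied to random games by Cover [17].

## 2. PRELIMINARIES

We consider the problem

$$\max\{c\cdot x:x\in X\},\qquad X=\{x\in R^n:Ax\le b,\ x\ge0\},\tag{2.1}$$

where $c>0$ and $A$ is an $m\times n$ matrix with columns $A_j$. A point $x\in X$ is *admissible* if $X\cap(x+R^n_+)=\{x\}$.

A *basis* is a pair $(T,S)$ of row and column sets of equal size for which $A_{TS}$ is nonsingular; both may be empty. The basic variables are the $x_j$ with $j\in S$ and the slacks of the rows outside $T$. The basic solution $x$ is supported on $S$ and makes the rows in $T$ binding. A feasible basis is *nondegenerate* if all its basic variables are positive.

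The multiplier vector $y\in R^m$ is supported on $T$ and satisfies $y\cdot A_j=c_j$ for $j\in S$. Hence $y\cdot b=c\cdot x$. The reduced cost of $x_j$ is $r_j=c_j-y\cdot A_j$, and that of the slack of row $i\in T$ is $-y_i$. A pivot enters a variable of positive reduced cost. *Dantzig's rule* enters one of largest reduced cost.

**Definition 2.1 :** A pivot *releases* row $i$ if the slack of that row enters. A pivot is *cautious* if it releases no row, or if it releases a row $i$ with

$$c_j-y\cdot A_j\le -y_i\quad\text{for all } j.\tag{2.2}$$

Dantzig's rule makes only cautious pivots. So does Bland's least index rule when the slacks are numbered last.

**Definition 2.2 :** A set $T$ of rows is *blocking* if no nonzero $p\ge0$ satisfies $A_Tp\le0$.

Supersets of blocking sets are blocking. By Ville's theorem of the alternative, $T$ is blocking if and only if some $z\ge0$ supported on $T$ satisfies $z\cdot A_j>0$ for all $j$.

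**Proposition 2.1.** *(a) If $T$ is blocking, every point of $X$ at which the rows in $T$ are binding is admissible.*

*(b) If the solution of a nondegenerate feasible basis $(T,S)$ is admissible, then $T$ is blocking.*

**Proof :** In (a), if $x+p\in X$ with $p\ge0$, then $A_Tp\le0$ and so $p=0$. In (b), a nonzero $p\ge0$ with $A_Tp\le0$ would give $x+\epsilon p\in X$ for small $\epsilon>0$, because all other rows are slack. ■

A pivot that releases no row keeps all of $T$ binding, and a release of $i$ keeps $T\setminus\{i\}$ binding. These rows belong to the row set of the next basis. Therefore, if every release from a blocking set leaves a blocking set, a run that reaches a blocking set visits only admissible vertices and edges from then on.

We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, $v_+$ for the positive part of $v$, and $\Phi$ for the standard normal distribution function.

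## 3. NONNEGATIVE COEFFICIENTS

### 3.1 Persistence

**Theorem 3.1.** *Suppose that every entry of $A$ is zero or at least one. Start at a feasible basis whose row set is blocking, for instance at a nondegenerate admissible vertex. Then every sequence of cautious pivots stays in the admissible set.*

**Proof :** Since $A\ge0$, a set of rows is blocking exactly when it contains a positive entry of every column. Suppose that a cautious pivot releases $i$, that $T$ is blocking, and that $T\setminus\{i\}$ is not. Then for some column $j$, the only nonzero entry in the rows of $T$ is $a_{ij}\ge1$. Since $-y_i>0$,

$$r_j=c_j+(-y_i)a_{ij}>-y_i,$$

contrary to (2.2). ■

The example in [1] has integer data, with one negative row when written in the form (2.1). So nonnegativity cannot simply be omitted. The next example shows that the constant one cannot be lowered.

**Example 3.1.** Let $0<a<1$ and $c_3=(1-a)/2$. Maximize $2x_1+x_2+c_3x_3$ subject to

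$$x_1+ax_3\le1,\qquad 3x_1+x_2\le6,\qquad x\ge0.$$

From the origin, Dantzig's rule moves to $(1,0,0)$ and then to the admissible vertex $(1,3,0)$. There the first slack has reduced cost $1$, and $x_3$ has reduced cost $(1+a)/2$. The rule moves to $(0,6,0)$, which is not admissible.

### 3.2 The Role of the Pivot Rule

**Example 3.2.** In Example 3.1 take instead $a=1$ and $c_3=0.01$, and add the constraint $10x_3\le1$. The improving edges at $(1,3,0)$ have directions $(-1,3,0)$ and $(-1,3,1)$. Their total gains are $1$ and $0.101$, and their slopes are $1/\sqrt{10}$ and $1.01/\sqrt{11}$. The greatest improvement and steepest edge rules both take the first edge and leave the admissible set.

By a *pricing rule* we mean a rule that sees only the unordered list of reduced costs of the nonbasic variables and selects a positive member. Any variable with that reduced cost may then enter.

**Theorem 3.2.** *The following properties of a pricing rule are equivalent.*

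*(i) In every problem (2.1) with a nonnegative integer matrix, it moves from each nondegenerate admissible vertex only to admissible vertices.*

*(ii) It selects the largest member of every list that has both positive and negative members.*

**Proof :** At a vertex as in (i), the sets $T$ and $S$ are nonempty. Since $y\cdot A_j=c_j>0$ on $S$, some $y_i$ is positive, and the list has a negative member. So (ii) implies (i) by Theorem 3.1.

Conversely, suppose that the rule selects $\rho$ from the list $\rho,\rho',-\theta,r_4,\dots,r_n$, where $\rho'>\rho>0$ and $\theta>0$. For a large integer $M$, consider the constraints

$$x_1+x_3\le1,\qquad Mx_1+x_2+M(x_4+\dots+x_n)\le2M,$$

with the positive objective $c=(M\theta-\rho,\ \theta,\ \rho'-\rho,\ r_4+M\theta,\dots,r_n+M\theta)$. The vertex $(1,M,0,\dots,0)$ is nondegenerate and admissible. It has $y=(-\rho,\theta)$, so its reduced costs form the given list. Entering the first slack leads to $(0,2M,0,\dots,0)$, where $x_3$ can be increased. ■

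## 4. COEFFICIENTS OF BOTH SIGNS

We now study the problem

$$\max\{\mathbf 1\cdot x: Ax\le\mathbf 1,\ x\ge0\},\tag{4.1}$$

whose coefficients are independent with a common density. By Cramer's rule, the basic variables and the nonbasic reduced costs are nonzero rational functions of the coefficients. Almost surely none of them vanishes, and we assume this throughout. A vertex is then admissible exactly when its row set is blocking.

The rows in which a given column is negative form a nonblocking set, which may contain almost half of all rows. So a large set of rows need not be blocking. Our first lemma, an instance of Maurey's argument, shows that every nonblocking set is nearly contained in a set determined by a few columns. For a list $I$ of $h$ column indices, repetitions allowed, and a number $\eta>0$, put

$$N(I)=\Big\{l:\ \frac1h\sum_{j\in I}a_{lj}\le\eta\Big\}.$$

**Lemma 4.1.** *Suppose that $\|A_j\|^2\le Bm$ for all $j$, that $\zeta>0$, and that $h\ge B/(\zeta\eta^2)$. Then every nonblocking set is contained in $N(I)\cup E$ for some list $I$ of length $h$ and some set $E$ of at most $\zeta m$ rows.*

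**Proof :** Let $A_Tp\le0$, where $p$ is a probability vector. Draw $h$ columns independently according to $p$, and let $\bar A$ be their average. The expected value of $\|\bar A-Ap\|^2$ is at most $Bm/h$, so some draw satisfies this bound. For that draw, at most $Bm/(h\eta^2)\le\zeta m$ components of $\bar A-Ap$ exceed $\eta$. Every other row of $T$ lies in $N(I)$. ■

### 4.1 Normal Coefficients

For a standard normal variable $g$, define

$$F(a)=\mathbb E\,(g-a)_+^2,\qquad \psi(\sigma)=\min_{0\le u<1}\frac{F(u/\sigma)}{1-u^2}.$$

The function $F$ decreases continuously from $\infty$ to $0$, and $F(a)+F(-a)=1+a^2$. For a compact set $Z$ of unit vectors, let $w(Z)=\mathbb E(\max_{z\in Z}g\cdot z)_+$, where $g$ is now a standard normal vector. The next two lemmas are proved in the appendices.

**Lemma 4.2.** *Let $G$ be a $k\times n$ matrix of independent standard normal entries, let $Z\subseteq R^k$ be a nonempty compact set of unit vectors, and let $a\in R$. If $\Delta=\sqrt{nF(a)}-w(Z)-1\ge0$, then*

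$$\Pr(\text{some } z\in Z \text{ has } z\cdot G_j\ge-a\text{ for all }j)\le2e^{-\Delta^2/4}.$$

**Lemma 4.3.** *(a) For $\delta,x\ge0$ and $\lambda=(2F(\delta))^{-1/2}$, we have $F(x+\delta)\ge2F(\delta)F(\lambda x)$.*

*(b) For every $\sigma>0$, we have $\Phi(-1/\sigma)<\psi(\sigma)<1/2$.*

**Theorem 4.1.** *Fix $\mu>0$, $\sigma>0$ and $0<\nu_0\le1$ with*

$$\Phi(-\mu/\sigma)<\nu_0\,\psi(\sigma).\tag{4.2}$$

*There are $\gamma,\zeta>0$ with the following property. Let $m$ be large, let $\nu_0m\le n\le e^{\gamma m}$, and let the coefficients of (4.1) be independent normal variables with mean $\mu$ and variance $\sigma^2$. Then, with probability at least $1-e^{-\gamma m}$:*

*(a) at every feasible basis, every cautious release of a row $i$ leaves a blocking set $T\setminus\{i\}$, so no sequence of cautious pivots leaves the admissible set;*

*(b) the problem has an optimal basis, and its row set has more than $\zeta m$ members.*

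**Proof :** Write $a_{lj}=\mu+\sigma G_{lj}$ and $\nu=n/m$. We choose constants in the following order.

By (4.2), there are $0<\eta<\mu$ and $\kappa',\kappa$ with

$$\Phi((\eta-\mu)/\sigma)<\kappa'<\kappa<\nu_0\psi(\sigma).$$

By the definition of $\psi$, there is $\epsilon\in(0,1/18)$ with

$$\nu_0F(u/\sigma)-\kappa(1-u^2)>9\epsilon\qquad\text{for }0\le u\le1.\tag{4.3}$$

Choose $0<\zeta<\kappa-\kappa'$ so small that there are at most $e^{\epsilon^2m/20}$ sets of at most $\zeta m$ rows. Let $B=(\mu+2\sigma)^2$ and $h=\lceil B/(\zeta\eta^2)\rceil$. Finally, take $\gamma$ small in terms of all these constants.

*Step 1: a consequence of feasibility.* The function

$$\Psi(\tau)=\min_{\omega\ge0}\,[\omega^2+\nu F(\tau\omega)]$$

is continuous and nonincreasing on $\tau\ge0$. It starts at $\nu/2$ and tends to zero. Fix the least $\tau\ge0$ with $\Psi(\tau)\le\frac12-\epsilon$, and put $t=\tau/\sqrt m$. Then

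$$\Psi(\tau)=\min\{\nu/2,\ \tfrac12-\epsilon\}\ge\nu_0/2-\epsilon.\tag{4.4}$$

We claim that, except with exponentially small probability,

$$\text{no nonzero }x\ge0\text{ satisfies }Gx\le-t(\mathbf 1\cdot x)\mathbf 1.\tag{4.5}$$

The nonnegative unit vectors have $1\le\mathbf 1\cdot x\le\sqrt n$. They are therefore covered by $O(m)$ sets of the form

$$Z=\{x\ge0:\|x\|=1,\ \ell\le\mathbf 1\cdot x\le(1+\epsilon/2)\ell\}.$$

Let $\omega_0$ attain $\Psi(\tau)$. For $x\in Z$ we have $g\cdot x\le\tau\omega_0\mathbf 1\cdot x+\|(g-\tau\omega_0\mathbf 1)_+\|$. Taking expectations and using the Cauchy–Schwarz inequality,

$$w(Z)\le(1+\tfrac\epsilon2)\sqrt m\,\Big(t\ell\omega_0+\sqrt{\nu F(\tau\omega_0)}\Big)\le(1+\tfrac\epsilon2)\sqrt{m(1+t^2\ell^2)\Psi(\tau)}.$$

The last expression is at most $(1-\epsilon/2)\sqrt{m(1+t^2\ell^2)/2}$. On the other hand, $F(-t\ell)\ge(1+t^2\ell^2)/2$. Apply Lemma 4.2 to $-G^{\mathsf T}$ with $a=-t\ell$. It has $\Delta\ge\epsilon\sqrt{m/8}-1$, and summing over the sets $Z$ proves (4.5).

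*Step 2: a small family of row sets.* Each row belongs to a given $N(I)$ independently, with probability at most $\Phi((\eta-\mu)/\sigma)$. There are $n^h\le e^{h\gamma m}$ lists. So, except with exponentially small probability, $|N(I)|\le\kappa'm$ for every list $I$. Likewise, every column has $\|A_j\|^2\le Bm$ and a positive sum.

Call $(R,i)$ a *listed pair* if $R=N(I)\cup E\cup\{i\}$ for some list $I$ and some $E$ with $|E|\le\zeta m$. Then $|R|\le\kappa m$. For $z$ supported on $R$, let $z'$ be the component of $z$ orthogonal to the $i$th coordinate vector and to the indicator vector of $R$.

We claim that, except with exponentially small probability, the following holds for all listed pairs, all unit vectors $z$ supported on $R$, and all real $a$:

$$z\cdot G_j\ge-a\text{ for all }j\quad\Longrightarrow\quad\nu F(a)\le\kappa\|z'\|^2+8\epsilon.\tag{4.6}$$

Fix $I,E,i$ and condition on the columns in $I$, assuming $|N(I)|\le\kappa'm$. This fixes $R$ and leaves at least $n-h$ independent normal columns. For each positive multiple $\beta\le1+\epsilon$ of $\epsilon$, let $Z_\beta$ consist of the unit vectors supported on $R$ with $\sqrt\kappa\|z'\|\le\beta$. Then $w(Z_\beta)\le2+\beta\sqrt m$.

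Define $a_\beta$ by $\nu F(a_\beta)=(\beta+\epsilon)^2$. Lemma 4.2 applies to $Z_\beta$, $a_\beta$ and the remaining columns, with $\Delta\ge\epsilon\sqrt m-4$ for large $m$. Thus the probability that some $z\in Z_\beta$ has $z\cdot G_j\ge-a_\beta$ for all $j$ is at most $e^{-\epsilon^2m/5}$. For small $\gamma$, the sum of these probabilities over $I,E,i,\beta$ is exponentially small.

Outside these events, let $z$ and $a$ satisfy the hypothesis of (4.6), and take the least $\beta$ with $z\in Z_\beta$. Then $a>a_\beta$, and so $\nu F(a)\le(\sqrt\kappa\|z'\|+2\epsilon)^2$. This proves (4.6).

*Step 3: excluding the bases.* Assume the conclusions of Steps 1 and 2. We show that no feasible basis and listed pair $(R,i)$ satisfy

$$T\subseteq R\quad\text{and}\quad y\cdot A_j\ge1-(-y_i)_+\ \text{ for all }j.\tag{4.7}$$

Suppose that (4.7) holds. Then $y\ne0$, so $T$ is nonempty and $v=\mathbf 1\cdot y=\mathbf 1\cdot x$ is positive. Feasibility says that $\sigma Gx\le(1-\mu v)\mathbf 1$, so (4.5) gives $1-\mu v>-\sigma tv$. By (4.7),

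$$\sigma\,y\cdot G_j\ge1-\mu v-(-y_i)_+>-\sigma tv-(-y_i)_+.$$

Put $z=y/\|y\|$, $u=(-z_i)_+$, $\delta=u/\sigma$ and $\omega=\mathbf 1\cdot z/\sqrt m>0$. Then $z\cdot G_j\ge-(\tau\omega+\delta)$ for all $j$.

We also have $\|z-z'\|^2\ge u^2+\omega^2/\kappa$. When $u=0$, this follows by projecting $z$ on the indicator of $R$. When $u>0$, it follows by projecting on the $i$th coordinate vector and on the indicator of $R\setminus\{i\}$, over which $z$ sums to $\mathbf 1\cdot z+u$. Hence (4.6) gives

$$\omega^2+\nu F(\tau\omega+\delta)\le\kappa(1-u^2)+8\epsilon.$$

But Lemma 4.3(a), (4.4) and $2F(\delta)\le1$ give

$$\omega^2+\nu F(\tau\omega+\delta)\ge2F(\delta)\big[(\lambda\omega)^2+\nu F(\tau\lambda\omega)\big]\ge2F(\delta)\Psi(\tau)\ge\nu_0F(\delta)-\epsilon.$$

Together these inequalities contradict (4.3).

*Step 4: conclusion.* Suppose that a cautious release of $i$ leaves a nonblocking set. By Lemma 4.1, $T\subseteq R$ for a listed pair $(R,i)$, and (2.2) gives (4.7). This contradiction and Proposition 2.1 prove (a).

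Since the column sums are positive, $X$ is bounded and an optimal basis exists. It satisfies $y\cdot A_j\ge1$ for all $j$. If $|T|\le\zeta m$, then taking $E=T$ gives (4.7) again. This proves (b). ■

By Lemma 4.3(b), condition (4.2) holds with $\nu_0=1$ whenever $\mu\ge1$. The constant of Theorem 3.1 thus reappears, now as a bound on the mean.

**Corollary 4.1.** *Fix $\mu\ge1$ and any $\sigma>0$, and let (4.1) have independent normal coefficients with mean $\mu$ and variance $\sigma^2$. There is $\gamma>0$ such that, for large $m$ and $m\le n\le e^{\gamma m}$, the probability that Dantzig's rule leaves the admissible set from some vertex is at most $e^{-\gamma m}$.*

**Remark 4.1.** On the same event, part (a) holds for every problem (2.1) with coefficients $b_ic_ja_{ij}$, where $b,c>0$ and all $b_ic_j\ge1$. Rescaling rows and variables turns such a problem into (4.1). It preserves admissibility and carries cautious pivots to cautious pivots.

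### 4.2 The First Admissible Iterate

Persistence would say little if only the last few iterates were admissible. In fact, admissibility begins when very few rows are binding.

**Theorem 4.2.** *In the setting of Theorem 4.1, with $\gamma$ reduced if necessary, run Dantzig's rule from the origin, breaking ties by least index. Let $k^*$ be the number of binding rows at the first admissible iterate. Then, as $m\to\infty$,*

$$\frac{k^*}{\log n}\longrightarrow\frac{2\sigma^2}{\mu^2}\quad\text{in probability}.$$

*With probability tending to one, at least $\zeta m/2$ further pivots follow, all within the admissible set.*

**Proof :** Fix $0<\theta<1/2$ and put $k_0=2(\sigma/\mu)^2\log n$. Reduce $\gamma$ so that $k_0\le\zeta m/4$.

For the lower bound, let $k=\lfloor(1-\theta)k_0\rfloor$. If a set of $k$ rows is blocking, some unit vector $z\ge0$ supported on it has $z\cdot G_j\ge-a$ for all $j$, where $a=(\mu/\sigma)\sqrt k$. For large $n$,

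$$nF(a)\ge n\,\Phi(-a-1)\ge n^{\theta/2}.$$

Lemma 4.2 applies with $\Delta\ge n^{\theta/4}-\sqrt k-1$, and there are only $\exp(O(\log^2n))$ sets of $k$ rows. So with probability tending to one, no set of $k$ or fewer rows is blocking.

For the upper bound, let $k=\lceil(1+\theta)k_0\rceil$. For a set $H$ of $k$ rows, let $\mathcal E_H$ be the event that these are the first $k$ distinct rows to join $T$, all other rows being slack up to and including that iterate. These events are disjoint.

The event $\mathcal E_H$ is preserved when coefficients outside the rows of $H$ are lowered. Indeed, reduced costs depend only on the rows in $T$. The lowered rows remain slack because the iterates are nonnegative, so the ratio tests are also unchanged.

Fix a column $j$, and let $\Pr'$ be the distribution in which its entries have mean zero. First lower by $\mu$ its entries outside $H$, and then change the density of its entries in $H$. The density ratio is $\exp(\mu\sigma^{-2}\sum_{l\in H}a_{lj}-k\mu^2/2\sigma^2)$, so

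$$\Pr\Big(\mathcal E_H,\ \sum_{l\in H}a_{lj}\le0\Big)\le e^{-k\mu^2/2\sigma^2}\,{\Pr}'(\mathcal E_H).$$

A set of rows with positive sum in every column is blocking. Summing over $H$ and $j$, the probability that the first $k$ rows to join $T$ form a nonblocking set is at most $ne^{-k\mu^2/2\sigma^2}\le n^{-\theta}$.

Now assume the conclusions of Theorem 4.1. By (a), no row is released before the first admissible iterate. If $k^*>k$, then at some earlier iterate $T$ consisted of the first $k$ rows to join it and was nonblocking. Hence $k^*\le k$ with probability tending to one.

Finally, a pivot adds at most one row to $T$. By (b), at least $\zeta m-k\ge\zeta m/2$ pivots remain. ■

### 4.3 Other Distributions

Multiplying all constraints by $s>0$ leaves $X$ unchanged but divides the reduced costs of the slacks by $s$. With a scale factor independent of the problem size, normality is not needed.

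**Theorem 4.3.** *Let the coefficients be independent copies of a variable $\xi$ with a bounded density that is symmetric about $\mu$. Suppose that $\Pr(\xi>0)>1/2$ and that $\mathbb E\,e^{\theta\xi^2}<\infty$ for some $\theta>0$. For each $K\ge1$ there are $s_0,\gamma>0$ with the following property. For large $m$ and $m\le n\le Km$, with probability at least $1-e^{-\gamma m}$, conclusion (a) of Theorem 4.1 holds for $\max\{\mathbf 1\cdot x:sAx\le s\mathbf 1,\ x\ge0\}$ for every $s\ge s_0$.*

**Proof :** Write $a_{lj}=\mu+D_{lj}$. Choose $\eta>0$ with $\pi_0=\Pr(|\xi-\mu|<\mu-2\eta)>0$, and put $\delta=\eta^2/(2\operatorname{Var}\xi)$.

In a convex combination of independent copies of $\xi-\mu$, at most $1/\delta$ weights exceed $\delta$. The remaining terms have total variance at most $\eta^2/2$. By Chebyshev's inequality, the combination has absolute value below $\mu-\eta$ with probability at least $\pi_0^{1/\delta}/2$. By symmetry, a row lies in $N(I)$ with probability at most

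$$q=\tfrac12-\tfrac14\pi_0^{1/\delta}<\tfrac12,$$

whatever the length of $I$.

Fix $q<q'<1/2$ and a small $\zeta>0$. Except with exponentially small probability, Lemma 4.1 applies with constants $B$ and $h$, and every $N(I)$ has at most $q'm$ members.

Let $y$ denote the multipliers of the unscaled problem. A cautious release in the scaled problem requires $r_j\le\|y\|_\infty/s_0$ for all $j$. Fix a nonempty basis and condition on $A_{TS}$, which determines $y$. The events $0<r_j\le\|y\|_\infty/s_0$, for $j\notin S$, are independent. Each has probability at most $\varphi/s_0$, where $\varphi$ bounds the density; to see this, vary only the entry in a row where $|y_l|$ is largest. The probability that more than $\zeta m$ of them occur at some basis is at most

$$2^{m+2n}(\varphi/s_0)^{\zeta m}\le e^{-m}$$

for large $s_0$. So we may assume that $J=\{j:r_j>0\}$ has at most $\zeta m$ members at every cautious release.

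Suppose that such a release leaves a nonblocking set. Then $T\subseteq R=N(I)\cup E$ for some $E$ with $|E|\le\zeta m+1$. For large $m$, the number of triples $(I,E,J)$ is at most $e^{\chi(\zeta)m}$, where $\chi(\zeta)\to0$ as $\zeta\to0$. Fix a triple, and put $v=\mathbf 1\cdot x=\mathbf 1\cdot y$.

If $\mu v<1$, then $y\cdot D_j\ge1-\mu v>0$ for all $j\notin J$. Thus the columns of $D$ outside $I$ and $J$, restricted to $R$, lie in an open half-space through the origin. By Wendel's theorem [14], $n'$ independent vectors in $R^d$ with a common symmetric density do so with probability $\Pr(\mathrm{Bin}(n'-1,\frac12)\le d-1)$. Conditionally on the columns in $I$, this applies with $n'\ge(1-\zeta)m-h$ and $d\le(q'+\zeta)m+1$. The probability is at most $e^{-\gamma_1m}$, with $\gamma_1>0$ independent of $\zeta$ once $\zeta$ is small.

If $\mu v\ge1$, then feasibility gives $(Dx)_l\le0$ for every $l\notin T$. Since $r_j<0$ outside $S\cup J$, the point $x$ is the unique solution of

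$$\max\{\mathbf 1\cdot x:A_Tx=\mathbf 1,\ x\ge0,\ x_J=0\}.$$

For fixed $T$ and $J$, it is therefore a nonzero vector determined by the rows in $T$. Each other row satisfies $(Dx)_l\le0$ independently, with probability $1/2$. The event $T\setminus E\subseteq N(I)$ also depends only on the rows in $T$. Summing over $T$, this case has probability at most

$$\sum_k\binom mk q^{\,k-\zeta m-1}\,2^{-(m-k)}=q^{-\zeta m-1}\big(q+\tfrac12\big)^m.$$

For small $\zeta$, both bounds remain exponentially small after multiplication by $e^{\chi(\zeta)m}$. ■

Bland's rule, with the slacks numbered last, does not depend on $s$. For that rule Theorem 4.3 needs no scaling.

## 5. DISCUSSION

One mechanism underlies all of these results. From a nondegenerate admissible vertex, admissibility can be lost only by releasing a row, and Dantzig's rule releases a row only when no structural variable looks better than the slack. With nonnegative integer data, a column that the release would unblock always looks better. With large random data, the nonblocking sets are covered by so few row sets, of such limited size, that some column looks better in every case. Small problems with both signs, like the example of Bitran and Magnanti, have neither protection.

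We have not examined their test problems, so we do not claim that those instances belong to our classes. Our results give no upper bound on the number of pivots. The constant $s_0$ obtained in Theorem 4.3 is large, whereas Corollary 4.1 needs no scaling.

Condition (4.2) is sufficient, and we do not know whether it is necessary. It would be interesting to decide whether the run from the origin is persistent when $m$ is far larger than $n$, or when $b$ and $c$ are unrelated to the means of the coefficients. The steepest edge rule fails in Example 3.2, but it may still be persistent on large random problems.

## 6. APPENDIX A

We prove Lemma 4.2. Gordon's inequality [11], in the form given in [12], states the following. Let $Z$ and $U$ be compact sets of unit vectors, let $f$ be continuous on $Z\times U$, and let $G,g,g'$ have independent standard normal entries. Then for every real $\alpha$,

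$$\Pr\Big(\min_{z\in Z}\max_{u\in U}\,[z\cdot Gu+f(z,u)]<\alpha\Big)\le2\Pr\Big(\min_{z\in Z}\max_{u\in U}\,[g\cdot u-g'\cdot z+f(z,u)]\le\alpha\Big).$$

Apply this to $-G$, with $U$ the set of nonnegative unit vectors and $f(z,u)=-a\mathbf 1\cdot u$. Let $\alpha$ decrease to zero. Since $(\max_{u\in U}v\cdot u)_+=\|v_+\|$, the probability in the lemma is at most $2\Pr(Y\le0)$, where

$$Y=\|(g-a\mathbf 1)_+\|-\big(\max_{z\in Z}g'\cdot z\big)_+.$$

The first term is a $1$-Lipschitz function of $g$, so its variance is at most one. Its second moment is $nF(a)$. Hence $\mathbb EY\ge\Delta$. Since $Y$ is $\sqrt2$-Lipschitz in $(g,g')$, Gaussian concentration gives $\Pr(Y\le0)\le e^{-\Delta^2/4}$. ■

## 7. APPENDIX B

We prove Lemma 4.3. Write

$$F(a)=\frac1{\sqrt{2\pi}}\int_0^\infty s^2e^{-(s+a)^2/2}\,ds,\qquad L=-(\log F)'.$$

The integrand is log-concave in $(s,a)$, so $F$ is log-concave by Prékopa's theorem, and $L$ is nondecreasing. The function $e^{a^2/2}F(a)$ is the Laplace transform of a positive function and is therefore log-convex. So $L(a)-a$ is nonincreasing. Also $F(0)=1/2$ and $L(0)=4/\sqrt{2\pi}$, whence $L(0)^2>2$.

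For (a), note that

$$\lambda=\exp\Big(\tfrac12\int_0^\delta L\Big)\ge1+\delta L(0)/2.$$

For $x\ge0$ it follows that

$$\lambda L(\lambda x)\ge\lambda L(x)\ge L(x)+\delta L(0)^2/2\ge L(x)+\delta\ge L(x+\delta).$$

Integrating from $0$ to $x$ gives $F(\lambda x)/F(0)\le F(x+\delta)/F(\delta)$, which is (a).

For (b), the ratio $F(u/\sigma)/(1-u^2)$ has negative derivative at $0$ and tends to infinity at $1$. Its minimum $\psi$ is therefore attained at some $u\in(0,1)$. With $\delta=u/\sigma$, stationarity gives $\delta F'(\delta)/2=-u^2\psi$. Integration by parts gives $F(\delta)=\Phi(-\delta)+\delta F'(\delta)/2$. Thus

$$(1-u^2)\psi=\Phi(-\delta)-u^2\psi,$$

so $\psi=\Phi(-u/\sigma)$. This lies strictly between $\Phi(-1/\sigma)$ and $1/2$. ■
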